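# Poisson Statistics of Sparse Gaussian Random Matrices up to and at Non-Zero Mobility Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric matrices with independent Gaussian couplings on an Erdős–Rényi graph of fixed mean degree $c$. We determine their local eigenvalue statistics at every non-zero energy $\lambda$ that is not an interior point of the absolutely continuous spectrum of the limiting tree. The statistics are Poisson. The eigenvectors concentrate on bounded neighbourhoods and have inverse participation ratios of order one. The intensity is the weight $P_0(-\lambda)$ that Kühn proposed as the density of localized states. The result holds for every $c$ and includes all non-zero mobility edges, which we show to exist when $c$ is large.

## 1. Introduction

Level statistics are a standard diagnostic of localization in disordered systems. Extended states are expected to show the level repulsion of random matrix theory. Strongly localized states have Poisson statistics, as Molchanov [1] and Minami [2] proved for random Schrödinger operators. At the mobility edge between the two phases, numerical work in three dimensions indicates a third, intermediate law [3]. On sparse random graphs, by contrast, field-theoretic arguments predict that the critical point behaves like the localized phase [4, 5].

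Here we prove this prediction for the sparse Gaussian ensemble studied by Kühn [6], following Rodgers and Bray [7]. Kühn reduced the spectral density to a distributional fixed point equation and isolated a singular part of its solution, with weight $P_0(-\lambda)$. From numerical inverse participation ratios he argued that this part counts the localized states. We show that, at non-zero energies where the solution is purely singular, it is the intensity of a Poisson process of localized levels of the finite matrices.

Much is known about the transition on infinite trees. The stability criterion goes back to Abou-Chacra, Anderson and Thouless [8]. Aizenman and Warzel [9] gave rigorous criteria for the Anderson model, and Aggarwal and Lopatto [10] located its mobility edges at large degree. Liu and Lopatto [11] transferred that phase diagram to random regular graphs. Level statistics on such graphs were discussed in [12], and Geisinger [13] gave a conditional criterion for Poisson statistics. Poisson limits are known for extreme eigenvalues of Erdős–Rényi graphs of growing degree [14]. On the extended side, GOE statistics have recently been proved for regular graphs, also with weak disorder [15, 16], and, after energy averaging, for Erdős–Rényi graphs of diverging degree [17]. We know of no earlier determination of the statistics at a mobility edge of a graph of bounded mean degree.

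Let $M$ be a symmetric $N\times N$ matrix with zero diagonal and entries $M_{ij}=c_{ij}K_{ij}$. For $i<j$, the $c_{ij}$ are Bernoulli$(c/N)$, the $K_{ij}$ are centred Gaussians of variance $1/c$, and all are independent. The local limit is a Poisson$(c)$ Galton–Watson tree with such couplings. The tree operator is almost surely essentially self-adjoint. For $\operatorname{Im}z>0$, a diagonal entry of $(M-z)^{-1}$ converges in law to the resolvent entry $\Gamma(z)$ at the root [18, 19], which satisfies

$$
\Gamma\overset d=-\Big(z+\sum_{j=1}^D K_j^2\Gamma_j\Big)^{-1}.\tag{1}
$$

Here $D$ is Poisson$(c)$, the $\Gamma_j$ are copies of $\Gamma$, and all variables on the right are independent.

Let $\sigma_{ac}$ be the support of the expected absolutely continuous part of the root's spectral measure. A *mobility edge* is a boundary point of $\sigma_{ac}$. Our assumption on the energy is

> **(L)** $\lambda\ne0$, and $\operatorname{Im}\Gamma(z_k)\to0$ in probability along some sequence $z_k\to\lambda$.

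Almost every point of the open set $\mathbb R\setminus\sigma_{ac}$ has $\operatorname{Im}\Gamma(\lambda+i0)=0$ almost surely. Hence (L) holds at **every** non-zero $\lambda$ outside the interior of $\sigma_{ac}$.

At $z=\lambda\ne0$, equation (1) has exactly one real solution $X$ (Lemma 4). The sum $S=\sum_{j\le D}K_j^2X_j$ has a positive continuous density $P_0$ on $\mathbb R\setminus\{0\}$. This is the function $P_0$ of [6] when the solution there is purely singular.

**Theorem 1.** *Fix $c>0$ and an energy $\lambda$ satisfying* (L), *for instance a non-zero mobility edge. Let $\lambda_a$ be the eigenvalues of $M$.*

*(i) As $N\to\infty$, the process $\sum_a\delta_{N(\lambda_a-\lambda)}$ converges in law to a Poisson process of intensity $P_0(-\lambda)$.*

*(ii) For all $\tau,\epsilon>0$ there is $R<\infty$ such that, for all large $N$, the following holds with probability at least $1-\epsilon$. Every normalized eigenvector $\psi$ with $N|\lambda_a-\lambda|\le\tau$ has mass at least $1-\epsilon$ in some graph ball of radius $R$, and $\sum_i\psi(i)^4\ge1/R$.*

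**Proposition 2.** *The set $\sigma_{ac}$ is bounded for every $c$, and contains $[1/2,1]$ for large $c$. In that case $\max\sigma_{ac}$ is a mobility edge to which Theorem 1 applies.*

The difficulty is that the linearized form of (1) may be only marginally stable, so that no fractional moment of the resolvent contracts. We use two moments together. The first moment does not grow under the recursion, and this limits how much can be lost by cancellation between branches. In the marginal case a moment of order $s<1$ would grow without that cancellation. Stationarity then forces it to be bounded. Letting $s\uparrow1$ excludes resonances between distant parts of the graph. The boundary case of the smoothing transform [20, 21] served as a guide.

The paper is organized as follows. Sec. 2 develops the cavity analysis and derives the inequality between the two moments. Secs. 3.1–3.3 apply it on decreasing spectral scales. Secs. 3.4 and 3.5 prove Theorem 1, and Sec. 3.6 proves Proposition 2. Sec. 4 concludes, and Appendix A treats the real solution of (1).

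## 2. Cavity Analysis

### 2.1 General Formulation

Positive constants $C$ (large) and $\gamma$ (small) depend only on $c,\lambda$ and may change from line to line. Dependence on an exponent $s$ is shown by a subscript. *Overwhelming probability* means $1-O(N^{-p})$ for every $p$. We write $K$ for a Gaussian coupling, $\mathbb H$ for the closed upper half-plane, $\eta=\operatorname{Im}z$, and

$$
\langle w\rangle=\sqrt{1+|w|^2},\quad h(w)=\frac{\operatorname{Im}w}{\langle w\rangle^2},\quad \ell(w)=\log\Big(e+\frac1{|w|}\Big),\quad \chi(w,w')=\frac{|w-w'|}{\langle w\rangle\langle w'\rangle}.
$$

Both $h$ and the chordal metric $\chi$ are invariant under $w\mapsto-1/w$. Let $d$ be the Wasserstein distance between laws on $\mathbb H$ for the metric $\chi^{1/4}$.

**Lemma 3.** *(a) Let $q$ be a complex quadratic form on $\mathbb R^D$ with $\operatorname{Im}q\ge0$, let $z\in\mathbb H\setminus\{0\}$, and put $A=z+q(K_1,\dots,K_D)$. With an absolute constant $C$,*

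$$
\mathbb P(|A|\le t)\le C(1+D)t/|z|,\qquad \mathbb E\operatorname{Im}(-1/A)\le C(1+D)/|z|.
$$

*(b) For $b,g\in\mathbb C$, the variable $J=|K|\langle g\rangle/\langle b+K^2g\rangle$ satisfies $\mathbb P(J>t)\le C/t$.*

*(c) Let $Q=gK^2+2BK+b$ with $|g|\ge1$, and $\varphi(x)=(1+x^{-1/4})/\langle x\rangle$. Then*

$$
\mathbb E\big[(1+K^2)|Kg|\varphi(|Q|)\big]\le C(1+|B||g|^{-1/2})\log(e+|g|).
$$

*If $B=0$ and $\varphi$ is replaced by $\langle x\rangle^{-7/8}$, the bound is $C|g|^{1/8}$.*

*Proof.* (a) Write $q=r\sigma$ with $r=\sum K_j^2$. Then $r$ is independent of $\sigma$, and its density $f_D$ obeys $rf_D(r)\le CD$. Condition on $\sigma=|\sigma|e^{i\theta}\neq0$ and put $x=r|\sigma|$, so that $|A|\ge|x-|z||$. On $I=[|z|/2,3|z|/2]$ the density of $x$ is at most $CD/|z|$, and off $I$ we have $|A|\ge|z|/2$. This gives the first bound. On $I$, $\operatorname{Im}A$ is comparable to $y=\eta+|z|\sin\theta$. Thus $\operatorname{Im}(-1/A)\le Cy/(y^2+(x-|z|)^2)$, which gives the second.

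(b) If $|g|\le1$, then $J\le\sqrt2|K|$. Otherwise $J>t$ forces $\big||K|-|b/g|^{1/2}\big|\le\sqrt2/t$.

(c) Use $|Kg|\le|Q'|+|B|$, where $Q'=dQ/dK$. On $[k,k+1]$ the real and imaginary parts of $Q$ are constant or at most two-to-one, with ranges of length at most $l=C\langle k\rangle(|g|+|B|)$. Since $\varphi$ decreases, $\int_k^{k+1}|Q'|\varphi(|Q|)\,dK\le C\int_0^l\varphi$. Also, $|Q|$ is at least $|g|$ times the squared distance to the nearer root. For the first choice of $\varphi$ this gives $\int\varphi(|Q|)\,dK\le C|g|^{-1/2}$. Sum over $k$ with Gaussian weights. ∎

Let $\mathcal R_z\nu$ be the law of the right side of (1) when the $\Gamma_j$ have law $\nu$. In the notation of Lemma 3(b), $\chi(b+K^2g,b+K^2g')=J(g)J(g')\chi(g,g')$. Replacing the inputs one at a time gives

$$
d(\mathcal R_z\nu,\mathcal R_{z'}\nu')\le Cd(\nu,\nu')+|z-z'|^{1/4}.\tag{2}
$$

**Lemma 4.** *For $\lambda\ne0$, $\mathcal R_\lambda$ has a unique fixed point $\nu_*$ on the real line. The corresponding sum $S$ has, apart from its atom at zero, a density bounded below on compact sets. Every law $\nu$ on $\mathbb H$ satisfies*

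$$
d(\nu,\nu_*)\le C\big(d(\nu,\mathcal R_\lambda\nu)+\nu(h)\big)^\gamma .
$$

The proof is in Appendix A.

From now on $M$ may have any size $n$ with $|n-N|\le2\sqrt N$, while the edge probability remains $c/N$. Put $G=(M-z)^{-1}$ and $A_j=-1/G_{jj}$, and let $\nu$ be the empirical law of the $G_{jj}$. Add a vertex $o$ with an independent random row $m$, obtaining $M^+$ and $G^+$. With $A=z+m^TGm$,

$$
G^+e_o=-A^{-1}(e_o-Gm),\qquad G^+e_j=Ge_j-(m^TGe_j)G^+e_o.\tag{3}
$$

Together with the Ward identity $\|Ge_j\|^2=\operatorname{Im}G_{jj}/\eta$, this gives

$$
|G^+_{oo}|+\sum_j|G^+_{jj}-G_{jj}|\le1/\eta.\tag{4}
$$

Let $\nu^+$ be the law of $-1/A$ given $M$, and put $\bar A=z+\sum_jm_j^2G_{jj}$. We call $z$ *admissible* if $|z-\lambda|\le|\lambda|/2$ and $\eta\ge1/N$. Finally, set

$$
L=N^{1/100}.
$$

**Lemma 5.** *(a) If $|z|\ge|\lambda|/2$, then $\mathbb E\operatorname{Im}G_{jj}\le C$ and $\mathbb P(|G_{jj}|>t)\le C/t$. If also $\eta\ge1/N$, every moment of $N^{-1}\operatorname{Im}\operatorname{Tr}G$ is bounded.*

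*(b) For every $M$ and admissible $z$, $d(\nu^+,\mathcal R_z\nu)\le C(N\eta)^{-1/8}$.*

*(c) With overwhelming probability, $d(\nu,\mathcal R_z\nu)\le N^{-\gamma}$ for all admissible $z$ with $\eta\ge L/N$.*

*Proof.* (a) The first two bounds follow from Lemma 3(a), even conditionally on the minor without vertex $j$. Let $Y=N^{-1}\operatorname{Im}\operatorname{Tr}G$. By (4), deleting a vertex changes $Y$ by at most $1$. Exchangeability therefore gives $\mathbb EY^p\le C\mathbb E(Y+2)^{p-1}$, and we use induction.

(b) We have $A-\bar A=\sum_jm_jB_j$, where $B_j=\sum_{k\ne j}G_{jk}m_k$ and $\mathbb E|B_j|^2\le|G_{jj}|/(N\eta)$. Hence, by Lemma 3(b),

$$
\mathbb E\chi(A,\bar A)^{1/4}\le\sum_j\mathbb E\big(|m_jB_j|/\langle\bar A\rangle\big)^{1/4}\le C(N\eta)^{-1/8}.
$$

Up to total variation $CN^{-1/2}$, the neighbours of $o$ are a Poisson$(c)$ number of independent uniform vertices. This proves (b).

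(c) We use a moment argument in the style of Chatterjee [22]. Let $|f|\le1$ be 1-Lipschitz for $\chi$, and put $Y=\nu(f)-\mathcal R_z\nu(f)$ and $\epsilon=C(N\eta)^{-1/8}$. Then

$$
\mathbb EY^{2p}=\mathbb E\big[(f(G_{11})-\mathcal R_z\nu(f))Y^{2p-1}\big].
$$

By (2) and (4), deleting vertex 1 changes $Y$ and $\mathcal R_z\nu(f)$ by at most $\epsilon$. After this replacement, condition on the minor and use (b). We obtain $\mathbb EY^{2p}\le C_p\epsilon\,\mathbb E(|Y|+\epsilon)^{2p-2}$, so $\|Y\|_{2p}\le C_p\sqrt\epsilon$. A partition of unity of chordal mesh $t$ now gives

$$
\|d(\nu,\mathcal R_z\nu)\|_{2p}\le Ct^{1/4}+C_pt^{-3}\sqrt\epsilon .
$$

Take $t=\epsilon^{1/12}$, apply Markov's inequality, and use a polynomially fine net of values of $z$. ∎

### 2.2 The Linearized Recursion

For $A\in\mathbb H\setminus\{0\}$ and independent $K,S$, define

$$
A'=\lambda+S-K^2/A,\qquad T_sW(A)=c\,\mathbb E\big[|K/A|^sW(A')\big].
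$$

On the real line this is the stability operator of [8] for our ensemble. We need its eigenfunctions off the real line as well.

**Lemma 6.** *There is a sequence $\mathcal S\subset(2/3,1)$ tending to $1$, and for $s\in\mathcal S\cup\{1\}$ there are $\Lambda_s>0$ and positive functions $W_s$ on $\mathbb H\setminus\{0\}$, with the following properties.*

*(i) $T_sW_s=\Lambda_sW_s$, except that for $s=1$ and non-real $A$ we assert only $T_1W_1\le\Lambda_1W_1$.*

*(ii) $W_1(A)\asymp\ell(A)/\langle A\rangle$, and $W_s(A)\asymp_s\langle A\rangle^{-s}$ for $s<1$.*

*(iii) If $0<\beta\le1/C_s$, $|A|\ge\beta^{\gamma_s}$ and $|\tilde A-A|\le\beta\langle A\rangle$, then $|W_s(\tilde A)/W_s(A)-1|\le C_s\beta^{\gamma_s}$.*

*(iv) As $s\to1$, $\Lambda_s\to\Lambda_1$. On the real line $W_s\to W_1$ pointwise, and $W_s(a)\le C\ell(a)\langle a\rangle^{-s}$ uniformly in $s$.*

*Proof.* **Real arguments.** In terms of $w=\langle a\rangle^sW$, the operator becomes

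$$
\mathcal T_sw(a)=c\,\mathbb E[J^sw(a')],\qquad J=|K|\langle1/a\rangle/\langle a'\rangle .
$$

Lemma 3(a) gives $\mathbb E|a'|^{-1/2}\le C$ and $\mathbb E|S|^{1/2}\le C$. With Lemma 3(c) and the Cauchy–Schwarz inequality, we get

$$
\mathbb E\big[(1+K^2)(1+J)(1+|a'|^{-1/4})\big]\le C\ell(a),\qquad
\mathbb E\big[(1+K^2)(1+J)\langle a'\rangle^{1/8}\big]\le C\langle1/a\rangle^{1/8}.
$$

Rescaling $K$ by $|a|^{1/2}$ and differentiating its density shows that $|a\,\partial_a\mathcal T_sw|\le C\mathbb E[(1+K^2)J^s|w(a')|]$.

Consider continuous functions on $\mathbb R\setminus\{0\}$ with norm $\sup|w|/(|a|^{-1/4}+|a|^{1/8})$. The operator $\mathcal T_s$ maps the unit ball into functions with $|w|+|a\partial_aw|\le C\langle1/a\rangle^{1/8}$, so it is compact. The event $S=0$ gives $\mathcal T_s1\ge1/C$ and $\mathcal T_11\ge\ell/C$. The Krein–Rutman theorem provides an eigenfunction $w_s\ge0$ of norm one, with $\Lambda_s\asymp1$. Applying $\mathcal T_s$ twice gives

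$$
w_s+|a\partial_aw_s|\le C\ell .
$$

It follows that $w_s\ge1/C$ on an interval of length $1/C$ inside $[-C,C]$. If $|a|\ge1$, then by Lemma 4 there is probability at least $1/C$ that $a'$ falls in this interval and $J\ge1/C$. If $|a|\le1$, there is probability at least $1/C$ that $|a'|\ge1$ and $J\ge1/C$. Thus $w_s\ge1/C$ everywhere.

Choose $\mathcal S$ so that $\Lambda_s$ converges and $w_s$ converges locally uniformly. The limits $\Lambda_1,w_1$ solve the equation for $s=1$, and $w_1\asymp\ell$. For $s<1$, Lemma 3(b) and Hölder's inequality improve the last display to a bound $C_s$. This proves (iv) and the real cases of (i) and (ii). It also gives

$$
|a\,\partial_a\log W_s(a)|\le C_s.\tag{5}
$$

**Complex arguments.** Put $a_t=\operatorname{Re}A+t\operatorname{Im}A$ and define

$$
W_1(A)=\inf_{t:\,a_t\ne0}\langle t\rangle W_1(a_t),\qquad
W_s(A)=\frac{\int\langle t\rangle^{s-2}W_s(a_t)\,dt}{\int\langle t\rangle^{s-2}\,dt}\quad(s<1).
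$$

The Möbius map $A\mapsto A'$ sends $a_t$ to a point $\operatorname{Re}A'+t'\operatorname{Im}A'$. Since $\langle t\rangle=|A-a_t|/\operatorname{Im}A$, direct calculation gives

$$
|K/A|\langle t'\rangle=|K/a_t|\langle t\rangle .
$$

Moreover $t\mapsto t'$ preserves the harmonic measure $dt/\langle t\rangle^2$. These two facts prove (i).

The lower bounds in (ii) follow from $|a_t|\le\langle t\rangle|A|$. For the upper bound on $W_1$, choose $t=\pm1$ so that $|a_t|\ge|A|$. For $s<1$, write $t=\tan\alpha$ and $\mu=\min(|\cos\alpha|,|\cos(\alpha-\arg A)|)$. Then $\langle t\rangle/\langle a_t\rangle\le1/(\mu\langle A\rangle)$, and $\mu^{-s}$ is uniformly integrable in $\alpha$.

For (iii), note that replacing $A$ by $\tilde A$ changes $a_t$ by at most $\beta\langle t\rangle\langle A\rangle$. If $s<1$, discard the angles with $\mu<\beta^{1/2}$, at relative cost $C_s\beta^{(1-s)/2}$, and apply (5) to the rest. If $s=1$, any $t$ that attains the infimum within a factor two satisfies

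$$
\ell(a_t)\le C\ell(A),\qquad \langle t\rangle\langle A\rangle/\langle a_t\rangle\le C\ell(A).
$$

The relative change of $a_t$ is then at most $C\beta e^{C\ell(A)}$. Apply (5), and then exchange $A$ and $\tilde A$. ∎

### 2.3 Reversal Symmetry

The next lemma is the form we need of the symmetry and the instability criterion of [8, 9].

**Lemma 7.** *We have $\Lambda_s>\Lambda_1$ for $s\in\mathcal S$. Under* (L), *$\Lambda_1\le1$.*

*Proof.* Consider the real chain $a_{i+1}=\lambda+S_i-K_i^2/a_i$, and put $Z_k=\sum_{i<k}\log|K_i/a_i|$. Let $\tilde{\mathbb P}$ be the law obtained by weighting each step by $c|K_i/a_i|W_1(a_{i+1})/(\Lambda_1W_1(a_i))$. Put $F(x)=\mathbb EW_1(\lambda+S-x)$. Both $F$ and $W_1$ lie in $L^2$, so we can start the chain with density proportional to $FW_1$.

Let $x=K_{k-1}^2/a_{k-1}$. The path up to $x$ has weight proportional to $F(a_0)e^{Z_k}F(x)\,da_0$. The map $a_0\mapsto x$ is an alternating composition of the involutions $a\mapsto K_i^2/a$ and $a\mapsto\lambda+S_i-a$, and its Jacobian is $e^{2Z_k}$. Reversing their order therefore preserves the weight, exchanges $a_0$ and $x$, and changes the sign of $Z_k$.

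Thus $Z_k$ is symmetric, and $x$ has density proportional to $FW_1$. By the definition of $F$, so does $a_k$. The chain is stationary, and it is ergodic because its transitions dominate a positive density. Also $Z_1=\frac12\log|x/a_0|$ is integrable. It has mean zero, and $Z_k/k\to0$.

For $\varrho=W_s/W_1$ we have $\Lambda_s\varrho(a)=\Lambda_1\tilde{\mathbb E}_a[e^{(s-1)Z_1}\varrho(a_1)]$. Take logarithms, apply Jensen's inequality, and average over the stationary law. This gives $\Lambda_s>\Lambda_1$. The inequality is strict because the integrand is unbounded when $S_0=0$ and $K_0\to0$.

Now suppose $\Lambda_1>1$, and let $\mathcal K=\{1/l\le|A|\le l\}$. Choose $l$ so that the set $\{a\in\mathcal K^\circ:FW_1(a)\le l\}$ has stationary probability at least $0.9$. For large $k$, there is $\tilde{\mathbb P}$-probability at least $1/4$ that $a_0$ and $a_k$ lie in this set and $0\le Z_k\le\frac k2\log\Lambda_1$. Undoing the weighting gives

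$$
\int_{\mathcal K\cap\mathbb R}c^k\,\mathbb P_a(Z_k\ge0,\ a_k\in\mathcal K^\circ)\,da\ge\Lambda_1^{k/2}/C.
$$

Prepend one step with $l<|K|<l+1$, and use the lower bound on the density of $S$. For some fixed $k$ we obtain

$$
\inf_{a\in\mathcal K\cap\mathbb R}c^k\,\mathbb P_a(Z_k>0,\ a_k\in\mathcal K^\circ)\ge2.\tag{6}
$$

Let $z\to\lambda$ along the sequence in (L). By Lemma 4 and (2), the law of $\Gamma(z)$ tends to $\nu_*$. On the tree, let $A_v=-1/\Gamma_v$, where $\Gamma_v$ is the root resolvent entry of the subtree below $v$. For small $p>0$, choose $t=t(z)>0$ with

$$
\mathbb P(A_v\in\mathcal K,\operatorname{Im}A_v>t)\le p\le\mathbb P(A_v\in\mathcal K,\operatorname{Im}A_v\ge t).
$$

Mark each vertex at depth $k$ on a sub-event of the second event of probability exactly $p$, independently for different vertices.

If $v'$ is the parent of $v$, then $\operatorname{Im}A_{v'}\ge|K_{vv'}/A_v|^2\operatorname{Im}A_v$. Count the marked vertices for which the product of these factors up to the root exceeds one, on the event $A_{\rm root}\in\mathcal K^\circ$. Along a distinguished path, the side branches of a Poisson tree contribute independent sums whose laws tend to that of $S$. By (6), the expected count is at least $2p-o(1)$. The expected number of marked pairs is at most $C_kp^2$. Hence

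$$
p\ge\mathbb P(A_{\rm root}\in\mathcal K,\operatorname{Im}A_{\rm root}>t)\ge2p-C_kp^2-o(1),
$$

which is false for small $p$. ∎

We assume (L) from here through Sec. 3.5.

### 2.4 The Balance Inequality

We measure how far a finite matrix is from the real recursion, as seen from vertex $j$, by

$$
\delta_j=\frac1N\sum_k\min\Big(1,\frac{|G_{jk}|}{\langle G_{jj}\rangle^{1/2}}\Big),\qquad
\beta_j=|z-\lambda|+N^{-1/2}+d(\nu,\nu_*)+\delta_j+\frac1N\sum_k\delta_k .
$$

The Ward identity gives $\delta_j\le C(N\eta)^{-1/2}$.

**Lemma 8.** *Fix $M$ and an admissible $z$, and average over the new row. For every $j$ and $s\in\mathcal S$,*

$$
\begin{aligned}
N\,\mathbb E\big[|m_jG_{jj}|\,W_1(A)\big]&\le(\Lambda_1+C\beta_j^\gamma)W_1(A_j),\\
N\,\mathbb E\big[|m_jG_{jj}|\,|W_1(A)-W_1(\bar A)|\big]&\le C\beta_j^\gamma W_1(A_j),\\
N\,\mathbb E\big[|m_jG_{jj}|^sW_s(A)\big]&\ge(\Lambda_s-C_s\beta_j^{\gamma_s})W_s(A_j).
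\end{aligned}
$$

*Proof.* Write $\beta=\beta_j$ and $g=G_{jj}$. Condition on $j$ being a neighbour of $o$, which has probability $c/N$, and write $m_j=K$. Then

$$
A=gK^2+2BK+b,\qquad\bar A=gK^2+\bar b,
$$

where $(B,b,\bar b)$ is independent of $K$ and $\mathbb E|B|^2\le|g|$.

Couple the other neighbours with a Poisson number $D$ of independent uniform vertices $k_i$. Couple $G_{k_ik_i}$ optimally with $X_i\sim\nu_*$. Put $S=\sum K_i^2X_i$ and $A'=gK^2+\lambda+S$. By Markov's inequality there is an event $\mathcal G$, independent of $K$ and with $\mathbb P(\mathcal G^c)\le C\beta^\gamma$, on which the neighbours agree and:

- $D$, $|K_i|$ and $|X_i|$ are at most $\beta^{-1/100}$;
- $\chi(G_{k_ik_i},X_i)$, $|G_{jk_i}|/\langle g\rangle^{1/2}$ and, for $i\ne l$, $|G_{k_ik_l}|/\langle G_{k_ik_i}\rangle^{1/2}$ are at most $\beta^{1/2}$.

If $\beta$ is not small, we take $\mathcal G$ empty. On $\mathcal G$,

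$$
|b-\lambda-S|+|\bar b-\lambda-S|+|B|\langle g\rangle^{-1/2}\le C\beta^{0.45}.
$$

Since $K^2|g|\le|A'|+|\lambda+S|$, both $A$ and $\bar A$ lie within $\beta^{0.4}\langle A'\rangle$ of $A'$ on $\mathcal G\cap\{|K|\le\beta^{-1/100}\}$. If also $|A'|\ge\beta^{\gamma_s}$, Lemma 6(iii) shows that the three values of $W_s$ agree up to relative error $C_s\beta^{\gamma_s}$. The exceptional event has probability at most $C\beta^{\gamma_s}$, by Lemma 3(a).

For $s<1$, the variable $|Kg|^sW_s(A')/W_s(A_j)\le C_sJ^s$ is bounded in $L^p$ for some $p>1$. The third inequality follows from Hölder's inequality and Lemma 6(i).

For $s=1$, it remains to show that the exceptional event contributes at most $C\beta^\gamma\log(e+|g|)$ to $\mathbb E[|K|\langle g\rangle W_1(Q)]$, for each $Q\in\{A,\bar A,A'\}$. If $|g|\le1$, the integrand is bounded in $L^2$ by Lemma 3(a), which suffices. If $|g|\ge1$, apply Lemma 3(c) conditionally on everything except $K$. On $\mathcal G^c$ we use

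$$
\mathbb E\big[(1+|B||g|^{-1/2})\mathbf 1_{\mathcal G^c}\big]\le C\beta^\gamma .
$$

On the exceptional part of $\mathcal G$, either $|K|>\beta^{-1/100}$ or $|Q|\le C\beta^\gamma$. There $W_1(Q)\le C\beta^\gamma(1+K^2)\varphi(|Q|)$, with a smaller $\gamma$. ∎

Now allow $M$ and its size to be random. Let $v_1,\dots,v_n$ be bounded functions of $M$ with values in a Hilbert space. Define

$$
V_j=\|m_jv_j\|,\qquad V'=\sum_jV_j-\max_jV_j,\qquad U=\Big\|\sum_jm_jv_j\Big\|,
$$

$$
p_s=\mathbb E\frac1N\sum_jW_s(A_j)\|A_jv_j\|^s,\qquad p_s^+=\mathbb E[W_s(A)U^s].
$$

Let $\mathcal E_s$ be defined like $p_s$, but with the extra factor $\beta_j^{\gamma_s}$ from Lemma 8 in the sum. For $s=1$ the exponent is $\gamma$.

**Lemma 9.** *For $s\in\mathcal S$,*

$$
\mathbb E\Big[W_1(A)\sum_jV_j\Big]\le\Lambda_1p_1+C\mathcal E_1,\qquad
\tfrac12\mathbb E[W_1(A)V']\le\Lambda_1p_1-p_1^++C\mathcal E_1,\tag{7}
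$$

$$
p_s\le C_s\Big(|p_s^+-p_s|+\mathcal E_s+\big(|p_1^+-p_1|+\mathcal E_1\big)^s\Big).\tag{8}
$$

*Proof.* The first bound is the first inequality of Lemma 8, summed with weights $\|A_jv_j\|$.

Averaging $U$ over the signs of the $m_j$ gives at most $(\sum V_j^2)^{1/2}\le\sum V_j-V'/2$. Since $\bar A$ does not depend on these signs,

$$
\mathbb E\Big[W_1(\bar A)\Big(\sum_jV_j-U\Big)\Big]\ge\tfrac12\mathbb E[W_1(\bar A)V'].
$$

Replacing $\bar A$ by $A$ costs $C\mathcal E_1$. This proves the second bound in (7).

Let $D$ be the degree of $o$. From $U\ge\max_jV_j-V'$ we get

$$
\sum_jV_j^s-U^s\le2D^{1-s}(V')^s.\tag{9}
$$

As $W_s\le C_sW_1^s$, Lemma 8 and Hölder's inequality give

$$
\Lambda_sp_s\le p_s^++C_s\mathcal E_s+C_s\big(\mathbb E[W_1(A)V']\big)^s.
$$

If $\Lambda_1=1$, then $\Lambda_s>1$ by Lemma 7, and (8) follows. If $\Lambda_1<1$, then (7) bounds $(1-\Lambda_1)p_1$ by $|p_1^+-p_1|+C\mathcal E_1$, and we use $p_s\le C_sp_1^s$. ∎

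## 3. Results

### 3.1 Mesoscopic Scales

Put $z_1=\lambda+iL/N$.

**Proposition 10.** *Uniformly in $n$, with overwhelming probability, $\max_j\beta_j\le N^{-\gamma}$ at $z=z_1$.*

*Proof.* Fix a matrix $M$ and an admissible $z$, and put $\epsilon=|z-\lambda|+(N\eta)^{-1}+d(\nu,\mathcal R_z\nu)$. Note that $\epsilon\ge N^{-1/2}$. Apply Lemma 9 to this fixed matrix, with $v_j=\sqrt\eta\,Ge_j$. Then $\|A_jv_j\|^2=\operatorname{Im}A_j$ and $\operatorname{Im}A=\eta+U^2$.

By Lemma 6(ii) and (iii), the function $F_s(A)=W_s(A)(\operatorname{Im}A)^{s/2}$ is Hölder continuous for $\chi$; it vanishes at a power rate at $0$ and $\infty$. Lemma 5(b) therefore gives $|p_s^+-p_s|\le C_s\epsilon^{\gamma_s}$ for $s\in\mathcal S\cup\{1\}$. Also $h\le CF_1\le C_sF_s$. Thus $p_1\le C_sp_s$, and Lemma 4 gives $\beta_j\le C(p_1+\epsilon)^\gamma$.

When $p_1+\epsilon$ is small enough, depending on $s$, the term $\mathcal E_s$ in (8) can be absorbed on the left. We obtain

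$$
p_1\le C_s\big(\epsilon^{\gamma_s}+p_1^{s(1+\gamma)}\big).
$$

Here $\gamma$ does not depend on $s$, so we may fix $s$ with $s(1+\gamma)>1$. Consequently there is $\kappa>0$ such that

$$
p_1\le\kappa,\quad\epsilon\le\kappa\quad\Longrightarrow\quad p_1\le C\epsilon^\gamma.\tag{10}
$$

By (L), we can choose a fixed $z_0$ arbitrarily close to $\lambda$ with $\mathbb Eh(\Gamma(z_0))$ arbitrarily small. At $z_0$, the average $\nu(h)$ is close to this value with overwhelming probability, by local convergence, (4) and Azuma's inequality. Since $F_1\le Ch^{1/4}$, we can arrange that $p_1<\kappa$ there.

On the event of Lemma 5(c), $\epsilon\le2|z_0-\lambda|$ along the segment from $z_0$ to $z_1$ for large $N$. With $z_0$ close enough to $\lambda$, (10) prevents the continuous function $p_1$ from reaching $\kappa$ on this segment. At $z_1$ we have $\epsilon\le N^{-\gamma}$, and (10) completes the proof. ∎

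### 3.2 The Scale of the Level Spacing

To make the addition of a vertex nearly stationary, we randomize the size:

$$
\mathbb P(n=k)\propto e^{-|k-N|/L},\qquad|k-N|\le\sqrt N .
$$

For any non-negative function $q$ bounded by a power of $N$,

$$
|\mathbb Eq(n+1)-\mathbb Eq(n)|\le CL^{-1}\mathbb Eq(n)+o(1).\tag{11}
$$

We use the following consequence of Lemma 9 twice. Suppose that $\|v_j\|\le N^2$ and

$$
|p_s^+-p_s|+\mathcal E_s\le C_s(1+N^{-\gamma_s}p_s)\qquad(s\in\mathcal S\cup\{1\}).\tag{12}
$$

Lemma 6(ii) gives $p_1\le C_sN^{3(1-s)}p_s$. For $s\in\mathcal S$ close to $1$ and large $N$, (8) then reads $p_s\le C_s(1+p_s^s)$. Therefore

$$
p_s\le C_s\quad(s\in\mathcal S\text{ close to }1),\qquad p_1\le N^{o(1)}.\tag{13}
$$

The first application shows that even a single extended state near $\lambda$ is very unlikely. This is needed because Proposition 10 cannot detect one state.

**Lemma 11.** *At $z=z_1$,*

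$$
\mathbb E\sum_{j,k}|G_{jk}|/\langle G_{jj}\rangle\le CLN.\tag{14}
$$

*Call $k$ good if $|G_{kk}(z_1)|\le L$ and $\operatorname{Im}G_{kk}(z_1)\le L^{-3}$. There is an event $\mathcal A$, with $\mathbb P(\mathcal A^c)\le CL^{17}/N$, on which the conclusion of Proposition 10 holds and all but $N^{1-\gamma}$ vertices are good.*

*Proof.* Take $v_j=NG_{j1}\in\mathbb C$. Let $q_s(k)$ be the expectation of $W_s(A_2)|NA_2G_{21}|^s$ at size $k$. By (3) and exchangeability,

$$
p_s^+=\mathbb Eq_s(n+1),\qquad p_s=\mathbb E\Big[\frac{n-1}Nq_s(n)\Big]+N^{s-1}\mathbb EW_s(A_1).
$$

The last term is bounded. So (11) and Proposition 10 give (12), and (13) gives (14).

Let $\mathcal B$ be the set of $k$ with $|G_{kk}|\le L$ and $\operatorname{Im}G_{kk}>L^{-3}$. Let $Q$ be the restriction of the positive matrix $\operatorname{Im}G$ to $\mathcal B$. Its entries are at most $L$ in modulus, so (14) gives $\mathbb E\operatorname{Tr}Q^2\le CL^3N$. Interlacing, a dyadic decomposition and Lemma 5(a) give, with overwhelming probability,

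$$
\operatorname{Tr}Q^{1/2}\le\sqrt{L/N}\sum_a|\lambda_a-z_1|^{-1}\le L\sqrt N.
$$

By Hölder's inequality, $(\operatorname{Tr}Q)^3\le\operatorname{Tr}Q^2\,(\operatorname{Tr}Q^{1/2})^2$. Thus $|\mathcal B|\ge N/L$ forces $\operatorname{Tr}Q^2\ge N^2L^{-14}$, which has probability at most $CL^{17}/N$. Finally, $d(\nu,\nu_*)\le N^{-\gamma}$ implies that only a polynomially small fraction of vertices have $|G_{kk}|>L$. ∎

From now on $z=\lambda+i/N$ and $u_j=Ge_j$.

**Proposition 12.** *With random $n$ and $v_j=u_j$, the bounds (13) hold. Moreover,*

$$
\sup_N\mathbb E[W_1(A)V']<\infty,\qquad
\limsup_{N\to\infty}\mathbb E\Big[W_1(A)\Big(\sum_jV_j-\sqrt{1+U^2}\Big)\Big]\le0,\tag{15}
$$

*and $d(\nu,\nu_*)+N^{-1}\sum_k\delta_k\to0$ in probability.*

*Proof.* The numbers $\operatorname{Im}G_{jj}(z)$ and $\operatorname{Im}G_{jj}(z_1)$ are within a factor $L$ of each other. The resolvent and Ward identities give

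$$
|G_{jk}(z)-G_{jk}(z_1)|\le\big(L\operatorname{Im}G_{jj}(z)\operatorname{Im}G_{kk}(z_1)\big)^{1/2}.
$$

In particular $\langle G_{jj}(z_1)\rangle\le2L\langle G_{jj}(z)\rangle$. If $k$ is good, the right side is at most $L^{-1}|G_{jj}(z)|^{1/2}$, and at most $L^{-2}$ when $j=k$. Hence on $\mathcal A$, at the point $z$,

$$
d(\nu,\nu_*)\le N^{-\gamma},\qquad\delta_j\le N^{-\gamma}+\theta_j,\qquad
\theta_j:=\frac1N\sum_k\frac{|G_{jk}(z_1)|}{\langle G_{jj}(z)\rangle^{1/2}}.
$$

For good $j$, the Ward identity at $z_1$ gives $\theta_j\le CL^{-1/2}$. This proves the last assertion of the proposition, and shows that $\beta_j\le N^{-\gamma}+\theta_j$ on $\mathcal A$.

The $j$th summand of $p_1$ is at most $C\sqrt N\log N\,\langle G_{jj}\rangle^{-1/2}$. So $\mathcal A^c$ contributes $o(1)$ to $p_1$. By (14),

$$
\mathbb E\frac1N\sum_j\theta_j\langle G_{jj}\rangle^{-1/2}\le CL^2/N,
$$

so the indices with $\theta_j>1/L$ also contribute $o(1)$. Each summand of $p_s$ is at most $C_s$ times one plus the corresponding summand of $p_1$. Therefore

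$$
\mathcal E_1\le CN^{-\gamma}p_1+o(1),\qquad\mathcal E_s\le C_s(1+N^{-\gamma_s}p_s).
$$

By (3), $\|AG^+e_o\|=\sqrt{1+U^2}$. Exchangeability and (11) give

$$
\mathbb E\big[W_s(A)(1+U^2)^{s/2}\big]=(1+O(1/L))p_s+o(1).\tag{16}
$$

The left side differs from $p_s^+$ by at most $\mathbb EW_s(A)\le C_s$. This proves (12), and hence (13). It follows that $\mathcal E_1\to0$ and $p_1/L\to0$. Now (15) follows from (7), (16) and $\Lambda_1\le1$. ∎

By (13), Lemma 5(a) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|u_1\|^{1/3}\le C.\tag{17}
$$

### 3.3 Absence of Distant Resonances

The bound (17) still allows part of $u_1$ to live far from vertex 1. We now exclude this. Let $u_j^R$ be the restriction of $u_j$ to the vertices at distance at least $R$ from $j$.

**Proposition 13.** *For $n=N-1$, the norm $\|u_1\|$ is tight, and for every $\epsilon>0$,*

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P(\|u_1^R\|\ge\epsilon)=0.
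$$

*Proof.* We first take $n$ random. If the assertion fails, there are $\epsilon>0$ and a subsequence along which, for every $R$, eventually $\mathbb P(\|u_1^R\|\ge\epsilon)\ge\epsilon$.

List the neighbours of $o$ in random order $j_1,\dots,j_D$, with couplings $K_i$. Put

$$
V_{i,R}=|K_i|\,\|u_{j_i}^R\|,\qquad U_R=|A|\,\|(G^+e_o)^R\|,
$$

where the last restriction refers to distance from $o$. By (3),

$$
U_0=\sqrt{1+U^2},\qquad U_{R+1}\le\Big\|\sum_iK_iu_{j_i}^R\Big\|.\tag{18}
$$

Pass to a further subsequence along which all these variables, together with $A$ and the $G_{j_ij_i}$, converge jointly in law. We keep the same notation for the limits, and write $U_\infty$ and $V_{i,\infty}$ for their decreasing limits in $R$.

By the last assertion of Proposition 12, in the limit $A=\lambda+\sum K_i^2X_i$, with $D$ Poisson and the $X_i$ independent of law $\nu_*$. Because $\nu_*$ is deterministic, the pair $(X_i,V_{i,R}/|K_i|)$ is independent of all the couplings and of the other $X_l$. By (11) and exchangeability, it has the law of $(-1/A,U_R/|A|)$.

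For $R\in\{0,\infty\}$ set

$$
\Delta_{s,R}=W_s(A)\Big(\sum_iV_{i,R}^s-U_R^s\Big).
$$

For $s\in\mathcal S$ close to $1$, the eigenvalue equation gives

$$
\mathbb E\Delta_{s,R}=(\Lambda_s-1)\,\mathbb E[W_s(A)U_R^s].\tag{19}
$$

The right side is finite by (13), (16) and Fatou's lemma. By (18), $\Delta_{s,\infty}\ge0$.

Fatou's lemma applied to (15) gives $\mathbb E[W_1(A)V']<\infty$ and $\mathbb E\Delta_{1,0}\le0$ in the limit. For the latter, we use that the integrand in (15) is at least $-W_1(A)$, which is uniformly integrable. By (9) and Lemma 6(iv),

$$
|\Delta_{s,0}|\le C\ell(A)\big(1+D+V'/\langle A\rangle\big).
$$

This bound is integrable, so $\mathbb E\Delta_{s,0}\to\mathbb E\Delta_{1,0}$ as $s\to1$.

If $\Lambda_1=1$, then (19) and $U_\infty\le U_0$ give

$$
0\le\mathbb E\Delta_{s,\infty}\le\mathbb E\Delta_{s,0}\longrightarrow\mathbb E\Delta_{1,0}\le0.
$$

If $\Lambda_1<1$, then (19) gives $\mathbb E\Delta_{s,\infty}\le0$ for $s$ near $1$. In both cases, Fatou's lemma shows that $\Delta_{1,\infty}=0$ almost surely.

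On the other hand, return to finite $N$. Given $M$ and $D=2$, the two neighbours are asymptotically independent and uniform. One of the two relative signs of $K_1,K_2$ makes the cross term in (18) non-positive. By Jensen's inequality, the event

$$
D=2,\qquad V_{1,R}\ge\epsilon,\quad V_{2,R}\ge\epsilon,\qquad U_{R+1}^2\le V_{1,R}^2+V_{2,R}^2
$$

has probability at least $\epsilon^2/C$. This event is closed, so the bound survives $N\to\infty$, and then $R\to\infty$. Hence $\Delta_{1,\infty}>0$ with positive probability, a contradiction.

It remains to fix the size. Realize all sizes as principal minors of one matrix. By (3), adding a vertex changes $u_1$ by a vector of norm $|m^Tu_1|\,\|G^+e_o\|$, and $\mathbb E[|m^Tu_1|^2\mid M]=\|u_1\|^2/N$. Truncating both norms at $N^{1/6}$ and using (17), we get

$$
\mathbb E\min(1,\|G^+e_1-u_1\|)\le CN^{-1/18}.
$$

The probability that the step from $k$ to $k+1$ lies between $n$ and $N-1$ is at most $CL\,\mathbb P(n=k)$. Since $LN^{-1/18}\to0$, the vectors $u_1$ at sizes $n$ and $N-1$ differ by $o(1)$ in probability. Balls of fixed radius about vertex 1 agree with probability tending to one. ∎

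### 3.4 Level Statistics

We prove Theorem 1(i). Let $M$ have size $N-1$, so that $M^+$ is the matrix of the theorem. Let $\psi_a$ be the eigenvectors of $M$ and $x_a=N(\lambda_a-\lambda)$ its rescaled eigenvalues. Put $\xi=\sum_a\delta_{x_a}$, and define $\xi^+$ likewise. By Lemma 5(a), these processes have locally bounded mean densities.

Let $\Pi_\tau$ be the spectral projection onto $|x_a|\le\tau$. Then

$$
\|\Pi_\tau u_1\|\le\|u_1^R\|+\|u_1\|\sum_{\operatorname{dist}(1,k)<R}\|\Pi_\tau e_k\|.
$$

The sum tends to zero in mean, by exchangeability, because $\mathbb E\|\Pi_\tau e_1\|^2\le C\tau/N$ and ball sizes are bounded in $L^2$. So Proposition 13 gives $\|\Pi_\tau u_1\|\to0$ in probability.

If $D=0$, the vertex $o$ contributes only the eigenvalue zero. If $D\ge1$, write $m=\sqrt r\,\hat m$ with $\|\hat m\|=1$. Put

$$
\kappa_a=N^2(\hat m^T\psi_a)^2,\qquad\sigma(\zeta)=\hat m^TG(\zeta)\hat m,\qquad\zeta_w=\lambda+w/N.
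$$

We have shown that

$$
\sum_a\frac{\kappa_a}{1+x_a^2}\ \text{ is tight},\qquad\sum_{|x_a|\le\tau}\kappa_a\to0\ \text{ in probability for every }\tau.\tag{20}
$$

Fix $x\in\mathbb R$. The inverse distance from $x$ to the points $x_a$ is tight. Splitting the spectral sum at a large $\tau$ and using (20) gives

$$
\|(G(\zeta_x)-G(z))\hat m\|\to0,\qquad\sigma(\zeta_x)-\sigma(z)\to0\tag{21}
$$

in probability.

Moreover, $|G_{11}(z)-G_{11}(z_1)|\le L\|u_1\|^2/N$. By Proposition 10, $\nu\to\nu_*$ also at this fixed size. Tightness of $\|u_1\|$ gives $G_{12}(z)\to0$. Hence the conditional law of $(D,\sigma(\zeta_x))$ given $M$ converges in probability to the deterministic law of $(D,S/\sum K_i^2)$.

We now average over $r$, in the manner of rank-one spectral averaging [23]. The non-zero atoms of the spectral measure $\mu_o$ of $M^+$ are the roots of $\zeta+r\sigma(\zeta)=0$, with masses $(1+r\sigma'(\zeta))^{-1}$. Changing variables from $r$ to the root gives, for non-negative $H$ supported on bounded $x$,

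$$
N\int f_D(r)\int H\big(N(\zeta-\lambda),r\big)\,\mu_o(d\zeta)\,dr=\int\Theta_x\,H(x,r_x)\,dx,\tag{22}
$$

where

$$
r_x=-\frac{\zeta_x}{\sigma(\zeta_x)},\qquad\Theta_x=\frac{f_D(r_x)}{|\sigma(\zeta_x)|}=\frac{r_xf_D(r_x)}{|\zeta_x|}.
$$

We set $\Theta_x=0$ if $r_x\le0$ or $D=0$. This weight is continuous in $\sigma$, is at most $CD$, and vanishes as $r_x\to\infty$. Consequently

$$
\mathbb E[\Theta_x\mid M]\to P_0(-\lambda)\quad\text{in }L^1.\tag{23}
$$

Next we locate the other eigenvalues of $M^+$ when $r=r_x$. The Schur complement formula gives

$$
-N\,\frac{\det(M^+-\zeta_w)}{\det(M-\zeta_w)}=(w-x)\Big(1+r_x\sum_a\frac{\kappa_a}{(x_a-w)(x_a-x)}\Big).
$$

Let $w$ range over a compact set, outside the discs of radius $\epsilon$ about $x$ and the $x_a$. Terms with large $|x_a|$ have positive real part. For bounded $r_x$, the remaining terms tend to zero by (20). So, with probability tending to one, the last factor has positive real part in this region.

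By the argument principle, each component of the union of discs contains as many rescaled eigenvalues of $M^+$ as points of $\xi+\delta_x$, and there are none outside. The local number of points is tight and $\epsilon$ is arbitrary. Thus the process of $M^+$ at $r=r_x$ differs from $\xi+\delta_x$ by a vaguely negligible amount, under the weight $\Theta_x$.

For the actual random $r$, the ratio of determinants is $-A+o(1)$ in the same region, and $1/|A|$ is tight. The same argument gives $\xi^+-\xi\to0$ vaguely in probability.

Let $f\ge0$ be continuous with compact support, and put $\phi_N(t)=\mathbb Ee^{-t\xi^+(f)}$. Exchangeability, (22) and (23) give

$$
-\phi_N'(t)=P_0(-\lambda)\,\phi_N(t)\int f(x)e^{-tf(x)}\,dx+o(1),
$$

with bounded error on $0\le t\le1$. Therefore

$$
\phi_N(1)\to\exp\Big(-P_0(-\lambda)\int(1-e^{-f(x)})\,dx\Big).
$$

This is the Laplace functional of the Poisson process. ∎

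### 3.5 Inverse Participation Ratios and Localization

We prove Theorem 1(ii). By part (i), all eigenvalues in the window are simple with probability tending to one. Call a vertex $i$ an *$R$-centre* of a normalized eigenvector $\psi$ if $\psi(i)^4\ge1/R$ and the ball of radius $R$ about $i$ carries mass at least $1-\epsilon$.

In (22), the eigenvector at $\zeta_x$ is proportional to $e_o-\sqrt{r_x}\,G(\zeta_x)\hat m$. Its norm is at least one. By (21) and Proposition 13, for bounded $r_x$ this norm is tight, and the mass outside the ball of radius $R$ about $o$ vanishes in probability as $N\to\infty$ and then $R\to\infty$. Exchangeability and (22) therefore give

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E\sum_\psi\sum_i\psi(i)^2\,\mathbf 1\{i\text{ is not an }R\text{-centre of }\psi\}=0,
$$

where $\psi$ runs over the eigenvectors of $M^+$ with simple eigenvalues in the window. An eigenvector with no $R$-centre contributes exactly one to this sum. Markov's inequality completes the proof. ∎

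### 3.6 Existence of Mobility Edges

We prove Proposition 2. On the tree, $\operatorname{Im}\Gamma=|\Gamma|^2(\eta+\sum K_j^2\operatorname{Im}\Gamma_j)$. Condition on $D$ and the $\Gamma_j$, and apply Lemma 3(a). This gives

$$
\mathbb E(\operatorname{Im}\Gamma)^{1/8}\le C|z|^{-1/4}\big(\eta^{1/8}+\mathbb E(\operatorname{Im}\Gamma)^{1/8}\big),
$$

with $C$ depending only on $c$. For large $|\operatorname{Re}z|$ the left side tends to zero with $\eta$. Hence $\sigma_{ac}$ is bounded.

Let $m_{sc}$ be the semicircle transform, the root of $m_{sc}=-1/(z+m_{sc})$ in the upper half-plane. Let $2h_0>0$ be the minimum of $h(m_{sc})$ on the rectangle $[1/2,1]+i[0,1]$. Let $c\to\infty$, with $z$ in this rectangle and either $\eta=1$ or $\mathbb Eh(\Gamma)\ge h_0$.

In either case $|\Gamma|\le C$ outside an event of probability at most $e^{-c/C}$, with $C$ absolute. In the second case this holds because the number of children with $K_j^2\ge1/c$ and $\operatorname{Im}\Gamma_j\ge h_0/2$ is Poisson with mean at least $c/C$. So, with probability tending to one, no child of the root has $|\Gamma_j|>C$. By Chebyshev's inequality, $\sum K_j^2\Gamma_j$ then differs from $\mathbb E[\Gamma;|\Gamma|\le C]$ by $o(1)$. Equation (1) now gives $\Gamma-m_{sc}(z)\to0$ in probability.

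For large $c$, therefore, $\mathbb Eh(\Gamma(z))$ exceeds $h_0$ at $\eta=1$ and never equals $h_0$ in the rectangle. By continuity it exceeds $h_0$ for all $0<\eta\le1$. Taking boundary values gives $[1/2,1]\subset\sigma_{ac}$. ∎

## 4. Conclusions

For Gaussian couplings on an Erdős–Rényi graph, every non-zero energy outside the interior of the absolutely continuous spectrum has Poisson statistics and localized eigenvectors. There are thus no intermediate statistics at a non-zero mobility edge of this ensemble. At these energies, the real solution of Kühn's equation determines the whole local spectrum through the single number $P_0(-\lambda)$.

We make no claim about the band centre, the interior of $\sigma_{ac}$, or discrete couplings. The proof also gives no rate of convergence. A quantitative version of the limit $s\uparrow1$ in Sec. 3.3 would be a natural approach to the logarithmic finite-size corrections predicted at criticality [5].

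## Appendix A. Population Dynamics on the Real Line

We prove Lemma 4 by showing that iteration of $\mathcal R=\mathcal R_\lambda$ on real laws converges exponentially. The argument adapts the contraction principle of Earle and Hamilton [24]. It rests on the closure of the recursion under holomorphic averages, as in [25].

Write $\mathcal R=\mathsf S\mathsf K$. Here $\mathsf K\nu$ is the law of $K^2X$ for $X\sim\nu$, and $\mathsf S\pi$ is the law of $-1/(\lambda+\sum_{j\le D}Y_j)$ for independent $Y_j\sim\pi$.

**A uniform density bound.** For every real law $\nu$, the law $\mathsf K\mathcal R^2\nu$ has a density comparable to

$$
|x|^{-1/2}\langle x\rangle^{-3/2},\tag{24}
$$

with constants independent of $\nu$. Indeed, this density is $|x|^{-1}\mathbb E\,\omega(x/X)$, where $X\sim\mathcal R^2\nu$ and $\omega(r)=rf_1(r)\propto\sqrt r\,e^{-cr/2}\mathbf 1_{r>0}$. Lemma 3(a) gives $\mathbb P(|X|>t)\le C/t$ and, applied one generation earlier, $\mathbb E|X|^{-1/2}\le C$. These give the upper bound.

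With probability $ce^{-2c}$ the root has exactly one child, which is a leaf. Then $X=\lambda/(K^2-\lambda^2)$, and this variable has density comparable to $x^{-2}$ at both infinities. This gives the lower bound.

**Contraction.** Consider test functions $f$ that are continuous on $\mathbb H\cup\{\infty\}$, holomorphic inside, and bounded by one. Call a family of real probability laws $(\nu_\zeta)_{|\zeta|<1}$ *holomorphic* if $\nu_\zeta(f)$ is holomorphic in $\zeta$ for all such $f$.

Both $\mathsf K$ and $\mathsf S$ preserve holomorphic families, since their defining maps are separately holomorphic in the inputs. For a given law at $\zeta=0$, they act linearly on the derivative at zero. Explicitly,

$$
\partial_\zeta(\mathsf S\pi_\zeta)(f)\big|_0=c\,\partial_\zeta\pi_\zeta(\tilde f)\big|_0,\qquad
\tilde f(y)=\mathbb Ef\Big(\frac{-1}{\lambda+y+\sum_{j\le D}Y_j}\Big),\quad Y_j\sim\pi_0.
$$

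Let $\alpha_k$ be the supremum of $|\partial_\zeta(\mathcal R^k\nu_\zeta)(f)|$ at zero, over all holomorphic families and test functions. Cauchy's estimate gives $\alpha_k\le1$.

By (24), the family $\pi_\zeta=\mathsf K\mathcal R^2\nu_\zeta$ satisfies $\pi_\zeta\ge\delta\pi_0$ for a fixed $\delta\in(0,1)$. Thus $(\pi_\zeta-\delta\pi_0)/(1-\delta)$ is again a holomorphic family of probability laws. It has the same value at zero, and its derivative is larger by the factor $1/(1-\delta)$. Applying $\mathcal R^k\mathsf S$ to it gives

$$
\alpha_{k+3}\le(1-\delta)\alpha_k .
$$

**Convergence.** Identify $\mathbb H\cup\{\infty\}$ with the closed unit disc. Given a real law $\nu$, let $\nu_\zeta$ be harmonic measure seen from $\zeta X$, averaged over $X\sim\nu$. This family is holomorphic, $\nu_0$ does not depend on $\nu$, and $d(\nu_r,\nu)\le C(1-r)^{1/4}$. Reparametrizing by automorphisms of the disc gives

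$$
|\mathcal R^k\nu_r(f)-\mathcal R^k\nu_0(f)|\le\alpha_k\operatorname{artanh}r.
$$

Choose $1-r=C_1^{-k}$, with $C_1$ so large that (2) makes $d(\mathcal R^k\nu_r,\mathcal R^k\nu)$ exponentially small. The last display makes all Fourier coefficients of $\mathcal R^k\nu_r-\mathcal R^k\nu_0$ exponentially small. Approximating Hölder functions by Fejér means, we conclude that

$$
d(\mathcal R^k\nu,\mathcal R^k\nu')\le Ce^{-\gamma k}
$$

for all real laws $\nu,\nu'$. The iterates are tight by Lemma 3(a), so they converge to a unique real fixed point $\nu_*$.

For real $\nu$, (2) now gives $d(\nu,\nu_*)\le C^kd(\nu,\mathcal R\nu)+Ce^{-\gamma k}$. Optimizing over $k$ proves the stability estimate for real laws. A general law is within $C\nu(h)^{1/4}$ of a real one, so the full estimate follows from (2).

Finally, the event $D=1$ and (24) give the lower bound on the density of $S$. Its existence and continuity away from zero follow by conditioning on $S/\sum K_j^2$, as in Lemma 3(a). ∎

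## References

[1] S. A. Molchanov, Commun. Math. Phys. **78** (1981) 429.

[2] N. Minami, Commun. Math. Phys. **177** (1996) 709.

[3] B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides and H. B. Shore, Phys. Rev. B **47** (1993) 11487.

[4] A. D. Mirlin and Y. V. Fyodorov, J. Phys. A **24** (1991) 2273; Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67** (1991) 2049.

[5] K. S. Tikhonov and A. D. Mirlin, Phys. Rev. B **99** (2019) 024202.

[6] R. Kühn, *Spectra of sparse random matrices*, J. Phys. A **41** (2008) 295002; arXiv:0803.2886.

[7] G. J. Rodgers and A. J. Bray, Phys. Rev. B **37** (1988) 3557.

[8] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6** (1973) 1734.

[9] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15** (2013) 1167.

[10] A. Aggarwal and P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, arXiv:2503.08949.

[11] S. Liu and P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.

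[12] M. Aizenman and S. Warzel, Math. Phys. Anal. Geom. **9** (2006) 291.

[13] L. Geisinger, Ann. Henri Poincaré **16** (2015) 1779.

[14] J. Alt, R. Ducatez and A. Knowles, Ann. Probab. **51** (2023) 277.

[15] Y. He, J. Huang and X. Wang, *Bulk universality of random regular graphs*, arXiv:2610.08127.

[16] OpenAI, *GOE bulk universality for fixed-degree random regular graphs* and *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprints (2026), github.com/openai/math.

[17] P. Bourgade, G. Cipolloni, J. Henheik, J. Huang and A. Knowles, *Bulk universality for Erdős–Rényi graphs with diverging mean degree*, arXiv:2612.28928.

[18] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37** (2010) 332.

[19] C. Bordenave, *Spectrum of random graphs*, lecture notes (2016).

[20] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64** (1983) 275.

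[21] J. D. Biggins and A. E. Kyprianou, Electron. J. Probab. **10** (2005) 609.

[22] S. Chatterjee, Probab. Theory Relat. Fields **138** (2007) 305.

[23] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39** (1986) 75.

[24] C. J. Earle and R. S. Hamilton, Proc. Sympos. Pure Math. **16** (1970) 61.

[25] J. D. Miller and B. Derrida, J. Stat. Phys. **75** (1994) 357.
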